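# The Cost of Defining Loops and Assignments by Transfer of Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic DCL-PC of van der Hoek, Walther, and Wooldridge, $n\ge 2$ agents own $k$ Boolean variables, choose values for the variables they own, and pass ownership to one another. Since the signature is finite, both iteration and assignment can be introduced as abbreviations in the star-free fragment. We ask how long these abbreviations must be when no agent or variable may be added. We show that the iteration of a *deterministic* transfer program has a star-free abbreviation of length polynomial in $n$ and $k$, even though the loop may visit all $n^k$ allocations. Moreover, every while-program with star-free conditions, with loops nested to any depth, has a star-free equivalent of polynomial length over the same signature. The same holds in the dynamic logic of propositional assignments. We then determine exactly how many ability operators are needed to abbreviate '$\varphi$ holds after $p$ is set to true', uniformly in $\varphi$. For $k\ge 2n$ the number is $\lceil n(2n/(2n-1))^{k-1}\rceil$, and the least length of such an abbreviation is within a factor polynomial in $n$ and $k$ of this number.

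## 1. Introduction

Logics of propositional control explain an agent's powers by the variables she owns. Van der Hoek, Walther, and Wooldridge (2010) made ownership dynamic. Their logic DCL-PC has ability operators $\Diamond_C$, which let a coalition $C$ change the values of its variables, and transfer programs, which change the owners. It is defined over fixed finite sets of $n$ agents and $k$ variables.

Their paper comments on two basic constructs of imperative programming. It shows that *iteration* adds no expressive power, because a loop can be unrolled finitely many times. It also proposes *assignments* as an extension; over a finite signature, these add no expressive power either. Both constructs can therefore be treated as abbreviations. How long do the abbreviations have to be?

One might expect loops to be expensive and assignments cheap. Unrolling a loop takes $n^k-1$ copies of its body. The usual way to avoid this, the recursion of Savitch (1970), keeps several copies of the state, and a fixed signature has no room for them. An assignment, by contrast, changes a single bit. For deterministic loops and a fixed number of agents, both expectations turn out to be wrong.

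After setting up the question in Section 2, we make three contributions.

- First, in Section 3, we show how a short star-free formula can run a parallel algorithm on the set of all allocations, using no additional variable or agent.

- Second, in Section 4, we construct a star-free abbreviation of polynomial length for the iteration of any deterministic program. We also eliminate all loops from a while-program with star-free conditions at polynomial cost. This result carries over to the dynamic logic of propositional assignments, DL-PA (Balbiani, Herzig, & Troquard, 2013). For both logics, the earlier signature-preserving eliminations known to us are at least exponential.

- Third, in Section 5, we prove that the least number of ability operators in an abbreviation for one assignment is exactly $\lceil B\rceil$, where
$$B=\min_{1\le c\le n}\ \frac nc\left(\frac{2n}{2n-c}\right)^{k-1}\tag{1}$$
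and $c$ ranges over integers. The least length is $B$ up to a factor polynomial in $n$ and $k$.

No complexity-theoretic assumption is used. The lower bounds concern abbreviations, which must work for every argument; translations that inspect the argument are discussed in Section 6. We close with related work and conclusions.

## 2. The Logic and its Abbreviations

In this section we recall DCL-PC and say what counts as an abbreviation.

### 2.1 Syntax and Semantics

Write $[m]=\{0,\dots,m-1\}$. The agents are $\mathbb A=[n]$, with $n\ge2$, and the variables are $\mathbb P=\{p_0,\dots,p_{k-1}\}$, with $k\ge1$. Formulas and programs are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond_C\varphi\mid\langle\tau\rangle\varphi,\qquad
\tau::=i\leadsto_p j\mid\tau;\tau\mid\tau\cup\tau\mid\tau^*\mid\varphi?$$
The other connectives, $[\tau]$, `skip`, `if` and `while` are defined as usual. The *length* of an expression is the number of nodes in its syntax tree, so repeated subexpressions are counted each time they occur.

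An *allocation* is a map $\xi:\mathbb P\to\mathbb A$. We put $M=n^k$ and identify $\xi$ with the number $\sum_i\xi(p_i)n^i\in[M]$. A *model* is a pair $(\xi,\theta)$, where $\theta:\mathbb P\to\{0,1\}$ is a *valuation*. The set $W$ of models has $(2n)^k\le M^2$ elements.

The atom $p$ holds at $(\xi,\theta)$ iff $\theta(p)=1$. The formula $\Diamond_C\varphi$ holds there iff $\varphi$ holds at some $(\xi,\theta')$ such that $\theta'$ agrees with $\theta$ on all variables owned outside $C$. Each program $\tau$ denotes a relation $R_\tau$ on $W$. The program $i\leadsto_pj$ is executable iff $\xi(p)=i$, and its only effect is to make $j$ the owner of $p$. The remaining clauses are those of dynamic logic. In particular, *programs never change the valuation*.

A program is *deterministic* if its relation is a partial function. An expression is *plain* if it contains neither a star nor an ability operator. We use the plain expressions
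$$\mathit{own}(i,p)\;\hat=\;\langle i\leadsto_pi\rangle\top,\qquad \mathit{to}(p,j)\;\hat=\;\bigcup_{i\in\mathbb A}i\leadsto_pj .$$
The first says that $i$ owns $p$, and the second hands $p$ to $j$.

**Lemma 1** *Every subset of $W$ is defined by a plain formula, and every valuation-preserving relation on $W$ by a plain program, of length $M^{O(1)}$. If the set or relation does not depend on the valuation, no atom $p$ is needed.*

**Proof:** A model is characterised by a conjunction of literals and *own*-formulas. For a set, take the disjunction of these conjunctions. For a relation, take the union, over its pairs, of a test for the first model followed by $k$ *to*-programs producing the second. The literals can be omitted when the valuation is irrelevant. QED

### 2.2 Schemes

A *scheme* is an expression that may also contain a program letter $a$ and a formula letter $X$. We interpret $a$ as a valuation-preserving relation and $X$ as a subset of $W$. By Lemma 1, ranging over all such interpretations is the same as ranging over all substitution instances.

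**Definition 1**

1. A formula scheme $\sigma(a,X)$ *defines iteration* if $\sigma(\tau,\varphi)\leftrightarrow\langle\tau^*\rangle\varphi$ is valid for all $\tau$ and $\varphi$.
2. A program scheme $\mathit{loop}(a)$ *defines deterministic iteration* if $R_{\mathit{loop}(\tau)}=R_{\tau^*}$ for all deterministic $\tau$.
3. A formula scheme $\sigma(X)$ *defines the assignment* $p:=\top$ if, for all $\varphi,\xi,\theta$,
$$(\xi,\theta)\models\sigma(\varphi)\quad\text{iff}\quad(\xi,\theta[p\mapsto1])\models\varphi .$$

Without determinism, unrolling cannot be improved. This is essentially the linear lower bound for symbolic reachability algorithms of Chatterjee, Dvořák, Henzinger, and Loitzenbauer (2018). We include a proof in our setting, since it explains why Section 4 needs a restriction on the loop body.

**Proposition 1** *The least number of occurrences of $a$ in a star-free scheme defining iteration is $M-1$.*

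**Proof:** The scheme $\langle(\texttt{skip}\cup a)^{M-1}\rangle X$, with the power written out, gives the upper bound.

For the lower bound, fix a valuation $\theta$ and write $\bar x$ for $(x,\theta)$. Interpret $X$ as $\{\bar0\}$ and $a$ as $R=\{(\bar x,\bar y):y\ge x-1\}$. For $t\in[M-1]$, let $R_t$ be $R$ without the pair $(\overline{t+1},\bar t)$. A set $Y$ has the same preimage under $R$ and $R_t$ unless $t$ is the largest $y$ with $\bar y\in Y$.

Evaluating under $R$, assign an *argument set* to each occurrence of a subprogram. In $\langle\tau\rangle\psi$, the argument of $\tau$ is the extension of $\psi$. Both parts of a union inherit its argument. If $\tau_1;\tau_2$ has argument $Y$, then $\tau_2$ has argument $Y$, and $\tau_1$ has the preimage of $Y$ under $\tau_2$.

If $a$ occurs fewer than $M-1$ times, we can choose $t$ such that all arguments of $a$ have the same preimages under $R$ and $R_t$. By induction, replacing $R$ by $R_t$ changes neither the extension of any subformula nor the preimage of any subprogram's argument. But $\overline{M-1}$ reaches $\bar0$ under $R$ and not under $R_t$. QED

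## 3. Computing without Spare Variables

For a fixed valuation, the extension of a formula is an array of $M$ bits, and each logical operator processes the whole array at once. We cut this array into polynomially many rows and use the rows as registers.

### 3.1 Array Programs

A *split* is a number $e$ with $1\le e<k$. Put $S=n^e$ and $Q=n^{k-e}$. We write the allocation $uQ+x$ as $(u,x)$, with *row* $u\in[S]$ and *column* $x\in[Q]$.

We need three kinds of plain expressions, all of length polynomial in $n$ and $k$. The formula $\mathit{row}_u$, a conjunction of *own*-formulas, says that the row is $u$. The program $\mathit{go}_u$, a sequence of *to*-programs, sets the row to $u$. The program $\mathit{add}_d$ adds the constant $d$ to the column, modulo $Q$.

To obtain $\mathit{add}_d$, update the digits of $x$ from the most significant to the least. The carry into digit $i$ is 1 iff $x\bmod n^i\ge n^i-(d\bmod n^i)$. This is a lexicographic comparison of a constant with digits that have not yet been changed. We branch on this test and on the owner of $p_i$, and hand $p_i$ to the appropriate agent.

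**Definition 2** An *array program* has finitely many registers, each holding a function $[Q]\to\{0,1\}$, initially zero. It is run for a fixed valuation $\theta$, and is a list of instructions of the following forms:

- $r:=r'\vee r''$ and $r:=\neg r'$, applied pointwise;
- $r:=\mathrm{shift}_d\,r'$, which sets $r(x)$ to $r'(x+d\bmod Q)$;
- $r:=\mathrm{load}_u\,\psi$, which sets $r(x)$ to the truth value of $\psi$ at $((u,x),\theta)$.

Its *size* is the number of registers and instructions plus the total length of the loaded formulas.

**Lemma 2** *Consider an array program of size $T$ with at most $S/2$ registers. For each register $r$ there is a formula of length $T\cdot(nk)^{O(1)}$ that holds at $((u,x),\theta)$ iff $r(x)=1$ at the end of the run for $\theta$. Outside the loaded formulas, it is plain.*

**Proof:** Give each register $r$ two rows $r^+$ and $r^-$, all these rows being distinct. We construct formulas $\Phi_t$ with the following property, for every valuation. After $t$ instructions, $\Phi_t$ holds at $(r^+,x)$ iff $r(x)=1$, and it holds at $(r^-,x)$ iff $r(x)=0$.

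Start with $\Phi_0=\bigvee_r\mathit{row}_{r^-}$. Suppose that the next instruction writes to $r$. Put
$$\mathit{at}_u(\pi)\;\hat=\;(\mathit{row}_u?;\pi)\cup(\neg\mathit{row}_u)?,\qquad \mathit{other}\;\hat=\;\neg\mathit{row}_{r^+}\wedge\neg\mathit{row}_{r^-}.$$

- For $r:=r'\vee r''$, take
$$\Phi_{t+1}=\big\langle\mathit{at}_{r^+}(\mathit{go}_{r'^+}\cup\mathit{go}_{r''^+})\big\rangle\,\big[\mathit{at}_{r^-}(\mathit{go}_{r'^-}\cup\mathit{go}_{r''^-})\big]\,\Phi_t .$$
In row $r^+$, the diamond forms the required disjunction and the box does nothing. In row $r^-$, the diamond does nothing and the box forms the dual conjunction. In all other rows, neither does anything.

- For negation and shift, take
$$\Phi_{t+1}=\big\langle(\mathit{row}_{r^+}?;\pi^+)\cup(\mathit{row}_{r^-}?;\pi^-)\cup\mathit{other}?\big\rangle\Phi_t ,$$
where $\pi^\pm=\mathit{go}_{r'^\mp}$ for negation, and $\pi^\pm=\mathit{go}_{r'^\pm};\mathit{add}_d$ for shift.

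- For $r:=\mathrm{load}_u\,\psi$, take
$$\Phi_{t+1}=(\mathit{row}_{r^+}\wedge\langle\mathit{go}_u\rangle\psi)\vee(\mathit{row}_{r^-}\wedge\neg\langle\mathit{go}_u\rangle\psi)\vee(\mathit{other}\wedge\Phi_t).$$

In each case $\Phi_t$ occurs only once, so the lengths add up as claimed. If $\Phi$ is the last formula, then $\langle\mathit{go}_{r^+}\rangle\Phi$ is the formula required. QED

### 3.2 Economical Programs

Lemma 2 needs more rows than registers, so the number of registers must not grow with the number of rows. Each construction below has an input whose size is bounded by a parameter $\ell\ge n+k$, and it produces array programs for every split.

**Definition 3** Such a construction is *economical* if the number of registers is bounded by a polynomial $w(\ell)$ that is *independent of the split*, and the size is polynomial in $\ell$ and $S$.

Suppose that $M\ge2\ell\,w(\ell)$, and take the least $e$ with $n^e\ge2w(\ell)$. Then $S<2n\,w(\ell)\le M$, so $e$ is a split, and Lemma 2 gives formulas of length polynomial in $\ell$. Accordingly, the hypothesis '$M$ is *large*' will mean that $M$ is at least a suitable fixed polynomial in $\ell$. When $M$ is not large, our theorems will follow by unrolling or from Lemma 1.

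A *vector* is a function on $[Q]$ whose values are words of polynomially many bits in $\ell$, stored in one register per bit. The following operations are economical.

*Local computation.* Loading $\top$ and the formulas $\mathit{own}(j,p_i)$ gives us the constants and the digits of the index $x$. We can then evaluate any Boolean circuit of polynomial size, gate by gate, at all indices at once. So any polynomial-time function can be applied to $x$ and the entries at $x$.

*Summation.* For $j=0,\dots,\lceil\log_2Q\rceil-1$, add to each entry with index $x\ge2^j$ the entry with index $x-2^j$. This computes the prefix sums of a vector. Suffix sums are computed likewise, and hence the total can be made available at every index.

*Repetition.* An economical operation can be repeated polynomially many times in $\ell$ and $S$, provided that its working registers are reused. Such repetitions are written out in full.

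We also need to follow pointers. The next lemma uses a standard method of routing: sort, concentrate, and distribute (cf. Nassimi & Sahni, 1981; Burckel, Gioan, & Thomé, 2014).

It relies on Batcher's merge-exchange network (Knuth, 1998, Algorithm 5.2.2M). For every $Q\ge2$, this network sorts $Q$ items in $O(\log^2Q)$ stages. A stage compares, and if necessary exchanges, the items in disjoint pairs of positions $(x,x+d)$. The number $d>0$ depends only on the stage, and the pairs of a stage can be recognised in time polynomial in $\log Q$.

**Lemma 3** *There are positive integers $d_1,\dots,d_D$, depending only on $Q$ and with $D=O(\log^2Q)$, such that the following operations are economical.*

1. *Given a vector $g:[Q]\to[Q]$, compute vectors $h_1,\dots,h_D:[Q]\to[Q]$ with $h_i(x)\in\{x-d_i,\,x,\,x+d_i\}$ and $g=h_D\circ\dots\circ h_1$.*
2. *(Lookup.) Given also a vector $v$, compute $v\circ g$.*

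**Proof:** Place at each position $x$ a token with key $g(x)$. We move the tokens in stages until each is at the position named by its key. The map $h_i$ sends a position to the next position of its tokens, and fixes empty positions.

First sort the tokens by key. Each stage of the network needs only shifts by $\pm d$ and local computation. Let $g'(y)$ be the key now at position $y$, so that $g'$ is non-decreasing. By summation, compute the *rank*
$$\rho(y)=|\{z<y:g'(z)<g'(z+1)\}| .$$
Tokens have the same rank iff they have the same key. The functions $\Delta_1(y)=y-\rho(y)$ and $\Delta_2(y)=g'(y)-\rho(y)$ are non-negative and non-decreasing. With $J=\lceil\log_2Q\rceil$, define
$$P_{b,j}(y)=\rho(y)+2^j\lfloor\Delta_b(y)/2^j\rfloor\ \in[Q]\qquad(b=1,2;\ 0\le j\le J).$$
The token at $y$ now travels through the positions
$$y=P_{1,0}(y),\ P_{1,1}(y),\ \dots,\ P_{1,J}(y)=\rho(y)=P_{2,J}(y),\ \dots,\ P_{2,0}(y)=g'(y).$$

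Both summands of $P_{b,j}$ are non-decreasing in $y$. Hence tokens sharing a position have the same rank and key, and it suffices to store this common pair at each occupied position. From $P_{1,j}$ to $P_{1,j+1}$, a token moves down by $2^j$ iff bit $j$ of (position $-$ rank) is 1. From $P_{2,j+1}$ to $P_{2,j}$, it moves up by $2^j$ iff bit $j$ of (key $-$ rank) is 1. Otherwise it stays. So tokens sharing a position move together, and each stage needs only a shift and local computation. This proves item 1.

For item 2, note that $v\circ h_i$ is obtained by selecting, at each index, among $v$ and its shifts by $\pm d_i$. Compose on the right with $h_D,\dots,h_1$ in this order. QED

### 3.3 From Descriptions to Programs

A *description* of a function from $W$ to bit strings of a fixed length is a list of formulas, one defining each output bit. We code an allocation by the $nk$ bits '$j$ owns $p_i$'. A family of partial maps $g_\theta$ on $[M]$ is described by describing the code of $g_\theta(\xi)$, together with a bit saying whether it is defined.

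The constructions in the next three lemmas take polynomial time, treat any given formulas as black boxes, and add no star or ability operator. In particular, they apply to descriptions containing the letter $a$.

**Lemma 4** *Suppose that the partial maps $g_\theta$ on $[M]$ have a description of length at most $\ell$, and that $M$ is large. Then there is a program of length polynomial in $\ell$ whose relation consists of the pairs $((\xi,\theta),(g_\theta(\xi),\theta))$.*

**Proof:** Fix a row $u$ and load the description in that row. Let $g^u(x)$ be the column of $g_\theta(u,x)$, or 0 if this is undefined. Factor $g^u$ as $h_D\circ\dots\circ h_1$ by Lemma 3. Lemma 2 then gives formulas of polynomial length with the following meanings at column $x$:

- $\chi^u_{i,\varepsilon}$ says that $h_i(x)=x+\varepsilon d_i$, for $\varepsilon\in\{-1,0,1\}$;
- $\gamma^u_{u'}$ says that $g_\theta(u,x)$ is defined and lies in row $u'$.

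The program $\pi^u_i=\bigcup_\varepsilon(\chi^u_{i,\varepsilon}?;\mathit{add}_{\varepsilon d_i})$ applies $h_i$ to the column. So we may take
$$\bigcup_{u,u'\in[S]}\big((\mathit{row}_u\wedge\gamma^u_{u'})?;\ \pi^u_1;\dots;\pi^u_D;\ \mathit{go}_{u'}\big).$$
QED

**Lemma 5** *Suppose that a function on $W$ is computed from the code of $\xi$ and from $\theta$ by a Boolean circuit of size at most $\ell$, and that $M$ is large. Then it has a plain description of length polynomial in $\ell$.*

**Proof:** For each row $u$, load all atoms and all *own*-formulas in that row, and evaluate the circuit locally. For a given output bit, Lemma 2 gives a formula $\Phi^u$. The formula $\bigvee_u(\mathit{row}_u\wedge\Phi^u)$ defines that bit. QED

## 4. Eliminating Deterministic Loops

The usual parallel method for iterating a function is to store its table and square it repeatedly. We cannot do this, because our registers together hold fewer than $M$ bits, whereas the table has $M\log_2M$ bits.

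Instead, we store the table only at a sparse set of *landmarks* that meets every sufficiently long stretch of every orbit. Sampling such a set at random is a familiar idea (e.g., Ullman & Yannakakis, 1991). Here, however, one scheme must work for every loop body. The array program therefore finds its own landmarks, using pairwise independence and conditional expectations in the manner of Luby (1993).

To allow for a program counter, we work on $U=[s]\times[M]$. A family of maps $f_\theta:U\to U$ is described by $s$ descriptions, one for each value of the first argument.

**Lemma 6** *Let $s\le\ell$, and suppose that the total maps $f_\theta:U\to U$ have a description of length at most $\ell$. Let $M$ be large. Then for every $t\le sM$, the iterates $f_\theta^{\,t}$ have a description of length polynomial in $\ell$.*

**Proof:** We omit the subscript $\theta$; the instructions below do not depend on it. Given a split, regard $U$ as $[N]\times[Q]$ with $N=sS$. We call the two coordinates of an element its *line* and its column. Let $L=2^m$ be the least power of two with $L\ge N$, and let $J=\lceil\log_2Q\rceil$. The numbers $N$ and $L$ are polynomial in $\ell$ and $S$. The numbers $m$, $J$ and $\log_2|U|$ are bounded by a polynomial in $\ell$ alone.

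*Step 1: short walks.* Given a vector $v:[Q]\to U$, we can compute $f\circ v$ economically. For each line $\lambda$ in turn, load the vector $x\mapsto f(\lambda,x)$ and look it up at the columns of the entries of $v$. Keep the results for those entries that lie in line $\lambda$. The same registers serve for all lines. By repeating this and selecting, we can apply $f^i$ for any $i\le L$, even if $i$ varies from entry to entry.

Call $z\in U$ *long* if $z,f(z),\dots,f^{L-1}(z)$ are distinct, and *short* otherwise. By trying all pairs $i<j<L$ in turn, we can recognise the short entries of a vector, and find for each of them a pair with $f^i(z)=f^j(z)$. For such an entry and $t\ge L$,
$$f^t(z)=f^{\,i+((t-i)\bmod(j-i))}(z).\tag{2}$$
The exponent on the right is less than $L$.

*Step 2: finding landmarks.* A *seed* is an affine map $\alpha:\mathbb F_2^J\to\mathbb F_2^m$, given by $m(J+1)$ bits. Reading lines and columns in binary, we say that $\alpha$ *marks* $(\lambda,x)$ if $\alpha(x)=\lambda$. It *hits* $z$ if it marks $f^i(z)$ for some $i<L$. For long $z$, put
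$$Z_z(\alpha)=\sum_{i<L}\mathbf 1[\alpha\text{ marks }f^i(z)]-\sum_{i<j<L}\mathbf 1[\alpha\text{ marks both }f^i(z)\text{ and }f^j(z)].$$
If $b$ of these $L$ elements are marked, then $Z_z=b-\binom b2$. Hence $Z_z\le1$, and $Z_z=0$ if $z$ is not hit.

A uniformly random seed marks a given element with probability $1/L$. It marks two distinct elements with probability $1/L^2$ if their columns differ, and with probability 0 otherwise. Therefore
$$\mathbb E\,Z_z\ge1-\binom L2\frac1{L^2}>\frac12 .$$

Let $H$ be the set of long elements not hit by any seed chosen so far. Fix the bits of a new seed one at a time. Each time, choose a value that maximises the conditional expectation of $\sum_{z\in H}Z_z$. The conditional expectation never decreases, so the resulting seed hits at least half of $H$.

This choice can be made economically. The conditional probability that one or two given elements are marked is the fraction of solutions of a linear system over $\mathbb F_2$. It is an integer multiple of $2^{-m(J+1)}$, and can be computed locally by Gaussian elimination. For each line $\lambda$, use Step 1 and the earlier seeds to determine, at each index $x$, whether $(\lambda,x)\in H$. Then run through the terms of $Z_{(\lambda,x)}$, recomputing the one or two iterates that each term needs. If $(\lambda,x)\in H$, add the term's conditional expectation to an accumulator at index $x$. When all lines have been treated, sum the accumulators. The set $H$ is never stored, and every number involved has $O(mJ+\log|U|)$ bits.

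After $K=\lfloor\log_2|U|\rfloor+1$ rounds, every long element is hit by one of the seeds $\alpha_1,\dots,\alpha_K$. The seeds are stored as constant vectors. Define the landmark vectors by $\mu_i(x)=(\alpha_i(x),x)$ if $\alpha_i(x)<N$, and $\mu_i(x)=(0,x)$ otherwise.

*Step 3: doubling.* For $t\ge L$, let $\mathit{Tab}_t$ consist of the $K$ vectors $f^{\,t-L}\circ\mu_i$. Given $\mathit{Tab}_t$, we can apply $f^t$ economically to any vector, as follows. Short entries are handled by (2). For a long entry $z$, find $j<L$ and $i\le K$ such that $\alpha_i$ marks $f^j(z)$. Then $f^j(z)=\mu_i(x)$, where $x$ is the column of $f^j(z)$. A lookup in each of the $K$ vectors, followed by a selection, yields $f^{\,t-L+j}(z)$. Applying $f^{L-j}$ gives $f^t(z)$.

Now $\mathit{Tab}_L$ consists of the vectors $\mu_i$ themselves. We get $\mathit{Tab}_{t+1}$ by applying $f$ to $\mathit{Tab}_t$. We get $\mathit{Tab}_{2t}$ by applying $f^t$ to $\mathit{Tab}_t$, since $t+(t-L)=2t-L$. Every $t\ge L$ has a binary prefix lying in $[L,2L)$, so it is reached from $L$ in $O(L+\log t)$ such steps. At most two tables are stored at any time.

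We can therefore apply $f^t$ economically to any vector; for $t<L$, Step 1 alone suffices. For each line $\lambda$, apply it to the vector $x\mapsto(\lambda,x)$, and turn each output bit into a formula by Lemma 2. Combining the rows as in Lemma 5 gives the required description. QED

**Definition 4** *While-programs* are generated by
$$\tau::=\delta\mid\tau;\tau\mid\texttt{if }\varphi\texttt{ then }\tau\texttt{ else }\tau\mid\texttt{while }\varphi\texttt{ do }\tau,$$
where each *block* $\delta$ is a deterministic star-free program and each *condition* $\varphi$ is a star-free formula.

Blocks and conditions may contain ability operators. Loops may be nested to any depth, and need not terminate. We can now state the first main result.

**Theorem 1**

1. *There is a plain scheme of length polynomial in $n$ and $k$ that defines deterministic iteration.*
2. *For every while-program $\tau$ there is a star-free program $\tau'$, over the same agents and variables and of length polynomial in $n$, $k$ and $|\tau|$, such that $R_{\tau'}=R_\tau$.*

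*Both can be constructed in polynomial time.*

**Proof:** In each part we apply Lemma 6, and then apply Lemma 4 to its output. Both applications are legitimate once $M$ exceeds a fixed polynomial in the input size.

1. If $M$ does not exceed this polynomial, take $(\texttt{skip}\cup a)^{M-1}$. Otherwise, given a deterministic interpretation of $a$, let $f_\theta(\xi)$ be the allocation of the $a$-successor of $(\xi,\theta)$, or $\xi$ if there is none. Whatever the interpretation, $f$ is described by the formulas
$$\langle a\rangle\mathit{own}(j,p)\ \vee\ \big(\neg\langle a\rangle\top\wedge\mathit{own}(j,p)\big).\tag{3}$$
Let $I=\lceil\log_2M\rceil$. For each $i<I$, Lemma 6 with $s=1$ and Lemma 4 give a plain scheme $\pi_i$ of polynomial length that applies $f^{2^i}$. Put
$$\mathit{loop}(a)\;\hat=\;(\texttt{skip}\cup\pi_0);\dots;(\texttt{skip}\cup\pi_{I-1}).$$
This leads from $\xi$ to exactly the allocations $f_\theta^{\,t}(\xi)$ with $t<2^I$. Since $2^I\ge M$, these are all the allocations reachable by iterating $a$.

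2. If $M$ does not exceed the polynomial, compute $R_\tau$ explicitly and use Lemma 1. Otherwise, form the usual flowchart of $\tau$. It has a control point for each occurrence of a block or condition, and two absorbing points *done* and *fail*. Let $s\le|\tau|+2$ be the number of points, and let $f_\theta$ perform one step of the flowchart.

   At a condition, $f_\theta$ keeps the allocation and selects the next point. At a block, it executes the block and advances if the block is executable, and otherwise moves to *fail*. The conditions, the formulas $\langle\delta\rangle\top$, and the instances of (3) for the blocks $\delta$ yield a star-free description of $f$ of polynomial length.

   A run that reaches *done* does so within $sM$ steps. Hence $\tau$ leads from $(\xi,\theta)$ to $(\xi',\theta)$ iff $f_\theta^{\,sM}(\mathit{start},\xi)=(\mathit{done},\xi')$, where *start* is the entry point. Lemma 6 gives a description of this partial map, and Lemma 4 turns it into a program. QED

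By replacing equivalent programs, we obtain the corresponding statement for formulas.

**Corollary 1** *If every star in a formula $\varphi$ lies within a while-program, then $\varphi$ has a star-free equivalent over the same signature, of length polynomial in $n$, $k$ and $|\varphi|$.*

The logic DL-PA is dynamic logic over valuations, with atomic programs $+p$ and $-p$ that make $p$ true and false. We define its while-programs as in Definition 4.

**Corollary 2** *Every DL-PA while-program has a star-free equivalent of polynomial length that uses only the variables of the original program.*

**Proof:** Take $n=2$, and let $\mathbb P$ be the set of variables of the program. Translate the atom $p$ as $\mathit{own}(1,p)$, and the programs $+p$ and $-p$ as $\mathit{to}(p,1)$ and $\mathit{to}(p,0)$. Apply Theorem 1(2). The result contains no atom and no ability operator: Lemmas 4 and 6 introduce none, and Lemma 1 needs none here. Translate each $i\leadsto_pj$ back as a test that $p$ has value $i$, followed by the assignment of $j$ to $p$. QED

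## 5. Defining an Assignment

Fix a variable $p$, and call the others $q_1,\dots,q_{k-1}$. To make $p$ true and change nothing else, we would like to hand $p$ to an agent who owns nothing else. But there may be no such agent. If we create one by taking her variables away, we must record which variables she had. If we let her act while she still owns them, we must record their values, so that we can require her to leave them unchanged. Whatever does not fit into the model has to be recorded by a case distinction in the formula. We now compute how many cases are needed.

Let $C$ be a coalition of size $c$, and put $\Gamma_C=C\cup((\mathbb A\setminus C)\times\{0,1\})$. This set has $2n-c$ elements.

**Definition 5** A *$C$-view* is a tuple $y=(i,y_1,\dots,y_{k-1})\in C\times\Gamma_C^{\,k-1}$. If $\xi(p)\in C$, the *view of* $(\xi,\theta)$ is given by $i=\xi(p)$ and
$$y_t=\begin{cases}\xi(q_t)&\text{if }\xi(q_t)\in C,\\(\xi(q_t),\theta(q_t))&\text{otherwise.}\end{cases}$$
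A view is *compatible* with a valuation $\eta$ of $q_1,\dots,q_{k-1}$ if $\eta(q_t)=v$ whenever $y_t=(j,v)$.

A view determines an allocation. Two models have the same view iff $C$ can move from one to the other. So wherever $C$ owns $p$, the truth of $\Diamond_C\psi$ depends only on the view. The number of $C$-views is $V_c=c(2n-c)^{k-1}$, and the quantity in (1) is
$$B=\frac{M\,2^{k-1}}{\max_cV_c}.$$

**Lemma 7** *Every scheme defining $p:=\top$ contains at least $B$ ability operators, even if stars are allowed.*

**Proof:** Suppose that $\sigma(X)$ defines the assignment and has $m$ ability operators. Let $W^+$ and $W^-$ be the sets of models in which $p$ is true and false, respectively. For $Y\subseteq W^+$, interpret $X$ as $Y$. The *record* of $Y$ lists the truth value of every subformula $\Diamond_C\psi$ of $\sigma$ at every $C$-view. It has at most $m\cdot\max_cV_c$ bits.

Suppose that $Y$ and $Y'$ have the same record. We claim that, within $W^-$, every subformula and subprogram of $\sigma$ has the same meaning under both interpretations. The proof is by induction. The letter $X$ is false throughout $W^-$. The atomic and Boolean cases are immediate. So are the cases for $\langle\tau\rangle$ and for the program constructs, including tests and stars, because no program leaves $W^-$. Finally, consider $\Diamond_C\psi$ at a model in $W^-$. If $C$ owns $p$, its truth value is in the record. Otherwise, every model to which $C$ can move lies in $W^-$, and the induction hypothesis applies.

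A model $(\xi,\theta)\in W^-$ satisfies $\sigma$ iff $(\xi,\theta[p\mapsto1])$ lies in the interpretation of $X$. The claim therefore gives $Y=Y'$. So distinct subsets of $W^+$ have distinct records, and $m\cdot\max_cV_c\ge|W^+|=M2^{k-1}$. QED

To match this bound, we have to store the original model in the pair consisting of a case and a view, wasting almost nothing. The constraint is that transfers cannot alter the values that the view displays.

**Definition 6** A *code with $m$ colours* for $C$ is an injection $E$ from pairs $(\xi,\eta)\in[M]\times\{0,1\}^{k-1}$ to pairs $(r,y)$, where $r\in[m]$ and $y$ is a $C$-view compatible with $\eta$.

Given a code, we define two programs for each colour $r$. In both definitions, $\eta$ is the current valuation restricted to $q_1,\dots,q_{k-1}$.

- At allocation $\xi$, the program $\mathit{enc}_r$ is executable iff $E(\xi,\eta)=(r,y)$ for some $y$. It moves to the allocation determined by $y$.
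- The program $\mathit{dec}_r$ is executable iff $C$ owns $p$ and $E(\xi,\eta)=(r,y)$ for some $\xi$, where $y$ is the current view. It moves to this $\xi$, which is unique.

By Lemma 1, both can be taken to be plain.

**Lemma 8** *For every code with $m$ colours, the following scheme defines $p:=\top$:*
$$\bigvee_{r\in[m]}\ \langle\mathit{enc}_r\rangle\,\Diamond_C\big(p\wedge\langle\mathit{dec}_r\rangle X\big).\tag{4}$$

**Proof:** Start at $(\xi,\theta)$, let $\eta$ be the restriction of $\theta$, and let $E(\xi,\eta)=(r,y)$. Only $\mathit{enc}_r$ is executable. By compatibility, it leads to a model with view $y$, and every move of $C$ preserves this view. By injectivity, $\mathit{dec}_r$ is executable after such a move iff the new valuation still restricts to $\eta$. In that case it restores $\xi$. The only such valuation that makes $p$ true is $\theta[p\mapsto1]$, and $C$ can choose it because it owns $p$. So (4) holds iff $X$ holds at $(\xi,\theta[p\mapsto1])$. QED

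We give two codes. The first is optimal. The second is nearly optimal and efficiently computable. It keeps its state in a single integer, as asymmetric numeral systems do (Duda, 2013).

**Lemma 9** *Let $c$ attain the minimum in (1), and let $C=[c]$.*

1. *There is a code for $C$ with $\lceil B\rceil$ colours.*
2. *There is a code $E$ for $C$ with $\lceil B\rceil+3$ colours such that $E$, membership in its range, and its inverse are computable in time polynomial in $n$ and $k$.*

**Proof:**

1. Join $(\xi,\eta)$ to every pair $(r,y)$ with $r<\lceil B\rceil$ and $y$ compatible with $\eta$. Let each view distribute one unit of weight equally among the valuations compatible with it. Each valuation then receives weight
$$c\,\big((n-c)+c/2\big)^{k-1}=V_c/2^{k-1}=M/B .$$
So, for any set $\Theta$ of valuations, at least $|\Theta|M/B$ views are compatible with some member of $\Theta$. A set of pairs $(\xi,\eta)$ whose second components form $\Theta$ thus has at most $M|\Theta|$ members, and at least $\lceil B\rceil|\Theta|M/B\ge M|\Theta|$ neighbours. Hall's marriage theorem gives the required injection.

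2. Identify $\Gamma_C$ with $[2n-c]$, and start with the integer $z_0=\xi$. For $t=1,\dots,k-1$, write $z_{t-1}=(2n-c)\bar z+\gamma$ with $\gamma\in\Gamma_C$, let $v=\eta(q_t)$, and put
$$(z_t,y_t)=\begin{cases}\big(2\bar z+v,\ j\big)&\text{if }\gamma=j\in C,\\ \big(2\bar z+b,\ (j,v)\big)&\text{if }\gamma=(j,b).\end{cases}$$
Finally, write $z_{k-1}=cr+i$ with $i\in C$, and set $E(\xi,\eta)=(r,(i,y_1,\dots,y_{k-1}))$. The view is compatible with $\eta$ by construction.

   Each step $(z_{t-1},v)\mapsto(z_t,y_t)$ is a bijection from $\mathbb N\times\{0,1\}$ to $\mathbb N\times\Gamma_C$. Indeed, $\bar z=\lfloor z_t/2\rfloor$, and the step maps the pairs $(\gamma,v)$ bijectively to the pairs $(y_t,\,z_t\bmod2)$. So $E$ is injective. It is inverted by running the steps backwards, and a pair lies in its range iff this yields $z_0<M$.

   It remains to bound $r$. With $\kappa=(2n-c)/2$, we have $z_t\le z_{t-1}/\kappa+1$ and $M/\kappa^{k-1}=cB$. If $\kappa\ge3/2$, summing the geometric series gives $z_{k-1}<cB+3$, and so $r<B+3$. The only other case is $n=c=2$. There, each step changes only the last bit of $z$, so $z_{k-1}<M=cB$ and $r<B$. QED

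**Theorem 2** *Let $n\ge2$ and $k\ge1$. The least number of ability operators in a scheme defining $p:=\top$ is exactly $\lceil B\rceil$. The least length of such a scheme lies between $B$ and $B\cdot(nk)^{O(1)}$. Both statements hold whether or not stars are allowed.*

**Proof:** The lower bounds follow from Lemma 7. Lemmas 8 and 9(1) give a star-free scheme with $\lceil B\rceil$ ability operators.

For the length, use the code of Lemma 9(2). For each $r$, the partial maps performed by $\mathit{enc}_r$ and $\mathit{dec}_r$ have circuits of size polynomial in $n$ and $k$. They therefore have plain programs of polynomial length, by Lemmas 5 and 4 if $M$ is large and by Lemma 1 otherwise. The scheme (4) has $\lceil B\rceil+3$ disjuncts, and $B\ge1$. QED

**Corollary 3** *If $k\ge2n$, then $B=n\,(2n/(2n-1))^{k-1}$. If $k\le2n$, then $B<3k$.*

**Proof:** The function $c\mapsto c(2n-c)^{k-1}$ is decreasing for $2n/k\le c\le n$. So $c=1$ is optimal when $k\ge2n$. For $k=1$ we have $B=1$. For $2\le k\le2n$, the integer $c=\lfloor2n/k\rfloor$ satisfies $1\le c\le n$ and $c\ge n/k$. It gives $B\le k\,(1-1/k)^{-(k-1)}<3k$. QED

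**Example 1** The obvious definition of $p:=\top$ distinguishes all valuations of the other variables. It is $\bigvee_\eta\big(\hat\eta\wedge\Diamond_{\mathbb A}(p\wedge\hat\eta\wedge X)\big)$, where $\hat\eta$ is the conjunction of literals describing $\eta$. With two agents and 21 variables, it uses $2^{20}$ ability operators. By Theorem 2, the number needed is exactly $\lceil2(4/3)^{20}\rceil=631$.

## 6. Possible Extensions and Refinements

We mention three questions that our results leave open.

### 6.1 Loops inside Conditions

If the conditions of a while-program themselves contain while-programs, Theorem 1 can be applied from the inside out. This gives a polynomial bound for every fixed depth of nesting through conditions, with a degree that depends on the depth. We do not know whether one polynomial suffices for all depths.

### 6.2 Bounded Non-determinism

The relation used in Proposition 1 has exponential out-degree. We do not know the cost of defining $(a\cup b)^*$ for deterministic $a$ and $b$. This appears to be close to the problem of deciding directed reachability in parallel with small depth and near-linear work; see Ashvinkumar, Bernstein, Probst Gutenberg, and Saranurak (2026) for recent progress on that problem.

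### 6.3 Arbitrary Translations

Proposition 1 and Lemma 7 do not apply to translations that rewrite their arguments. For iteration, a superpolynomial lower bound against all such translations would imply $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. The reason is that model checking for DCL-PC is in PSPACE (Balbiani, Herzig, Schwarzentruber, & Troquard, 2014). If it had circuits of polynomial size, Lemmas 1 and 5 would give every formula a plain equivalent of polynomial length.

## 7. Related Work

Van der Hoek et al. (2010, Corollary 1) eliminate the star by unrolling it $2^{2^{nk}}$ times; their aim is completeness rather than economy. Balbiani et al. (2013) prove that the star is eliminable in DL-PA. Balbiani et al. (2014) use Savitch's recursion to place both logics in PSPACE, correcting earlier arguments. Saffidine (2021), reporting joint work with Herzig, states that DL-PA is no more succinct than quantified Boolean formulas, where additional bound variables are available. The point of Theorem 1 and Corollary 2 is that, for while-programs, not even one additional variable is needed.

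Herzig and Troquard (2010) study languages in which both assignments and transfers are primitive. Balbiani et al. (2013) give polynomial translations between DCL-PC and DL-PA. Theorem 2 addresses a different question, in which the models and the signature stay fixed and the argument is left untouched.

The closest relatives of Lemma 4 come from the study of computation without extra memory. Burckel et al. (2014) show that every map on $k$-tuples can be computed by $4k-3$ updates of single coordinates. Their updates are arbitrary functions, whose tables may be exponentially large. Cook, Ghentiyala, Mertz, Pyne, and Sheffield (2025) use network routing to compute functions in place, with an oracle and logarithmically many additional bits. In Lemma 4 there are no additional bits, and the routing decisions are themselves short formulas over the same signature.

Viewing logical or bitwise operations as parallel steps goes back at least to Pratt and Stockmeyer (1976) and Immerman (1989). The sorting, sampling and derandomisation techniques in Sections 3 and 4 are standard, and are credited where they are used. What Theorem 1 requires is a combination of them that fits into less memory than a single truth table. Finally, the coding problem of Definition 6 resembles *state amplification* in information theory (Kim, Sutivong, & Cover, 2008), where a receiver is to learn both a message and the state of the channel.

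## 8. Conclusions

We have determined the cost of two abbreviations in DCL-PC over a fixed signature. Deterministic iteration has a star-free definition of polynomial length, and while-programs with star-free conditions can be freed of their loops at polynomial cost. A single assignment needs exactly $\lceil B\rceil$ ability operators, which is exponential in the number of variables for every fixed number $n\ge2$ of agents.

The contrast reflects the two kinds of control in the logic. Transfers can rearrange allocations without losing information, and so support an efficient form of parallel computation. An ability operator forgets the values of all the variables its coalition owns, and Theorem 2 measures this loss exactly. This gives a quantitative reason for adding assignments to the language as primitives, as van der Hoek et al. suggested.
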